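# How Much Is "Enough"? Tight Sample Complexity for Incrementally Improving Visualizations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An incrementally improving visualization refines a trendline or heatmap one split at a time, using samples to keep each refinement within $\epsilon$ of the best one. For $m$ groups with $\sigma$-sub-Gaussian noise and means in $[0,a]$, Rahman et al. choose one such split with $O(m+a^2\sigma^2\epsilon^{-2}\ln(m/\delta))$ samples. We show that the first $k$ iterations *together*, including the displayed values, have sample complexity
$$\Theta\Big(m+\frac{\sigma^2k}{\epsilon}+\frac{\sigma^2G}{\epsilon^2}\ln\frac k\delta\Big).$$
Here $G$ bounds the improvement offered by any single split and is at least a constant multiple of $\epsilon$. It can be far smaller than $a^2$. Our algorithm needs no knowledge of $G$, $k$ or $a$, and it also handles heatmaps. The lower bound holds for all adaptive algorithms. We further show that uniform sampling is suboptimal, and we raise the lower bound for approximating the unrestricted best $k$-segment trendline from $\Omega(\sqrt k/\epsilon^2)$ to $\Omega(k/\epsilon^2)$.

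## 1. INTRODUCTION

Drawing an exact chart of a large dataset can take longer than an analyst will wait. The INCVISAGE system of Rahman et al. [1] therefore begins with a single flat segment and repeatedly splits a segment in two. It samples until it can name a split whose reduction in squared error, its *improvement potential*, is nearly the largest available. The waiting time is governed by the number of samples, which leads to our question: ***how many samples does it take to get every one of the first $k$ refinements right?***

**Illustrative Example.** Take a square wave with $J$ equal bars of alternating heights 0 and 1, and let $\sigma$ and $\delta$ be constants. No split reduces the error by more than $1/(2J)$, so a meaningful tolerance is, say, $\epsilon=1/(100J)$. The *ISplit* algorithm of [1] takes $\Theta(m+J^2\ln m)$ samples to choose each split. Our algorithm chooses the first $J$ splits with $O(m+J\ln J)$ samples in total.

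**Open Questions.** The main guarantee of [1] is its Theorem 1 together with its Lemma 1. These bound the loss in improvement potential in one iteration, using $O(m+a^2\sigma^2\epsilon^{-2}\ln(m/\delta))$ samples. (The lemma prints $a$, but its proof requires $a^2$.) Three questions remain. Are the range $a$ and the factor $\ln m$ needed? What does a whole run cost when the displayed values must also be accurate? And what is the matching lower bound? The bound $\Omega(\sqrt k/\epsilon^2)$ in Theorem 2 of [1] concerns a different benchmark, the unrestricted best $k$-segment approximation.

**Contributions.** Our main result is Theorem 2, which analyzes a new algorithm, *ESplit*. Let $M$ be the number of groups and $G_k$ the largest improvement potential met in the first $k$ iterations. Let $V\le\infty$ be any known bound on the variance of the means. With probability $1-\delta$, every iteration is $\epsilon$-accurate and, for every $k$, the first $k$ iterations use
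$$O\Big(M+\frac{\sigma^2(k+\ln(1/\delta))}{\epsilon}+\frac{\sigma^2G_k}{\epsilon^2}\ln\frac{2\min\{k,V/G_k\}}{\delta}\Big)\tag{1}$$
samples. Theorem 1 gives a lower bound that matches (1) up to a constant factor when $V=\infty$. For finite $V$ and $k\le V/\epsilon$, it matches all but the term $M$. Theorem 3 shows that uniform sampling cannot attain (1). Theorem 4 improves Theorem 2 of [1] by a factor of $\sqrt k$.

**Prior Work.** The model, the improvement potential and the greedy rule come from [1], which is the closest work. Later results on choosing regression splits bound the cost of a single split in terms of gaps [5], or bound streaming space in terms of the range [6, 7]. Removing a logarithm by a multiscale maximal inequality is a standard step [11, 12, 13]. The new ingredients here are a sampling density that grows logarithmically toward existing cuts, a separate precision for each segment, and hard instances that control an entire approximately greedy run.

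**Outline.** Section 2 states the problem. Section 3 develops the algorithm and the lower bounds. Section 4 discusses related work.

## 2. PROBLEM FORMULATION

We use the model of [1] and treat its two visualization types together.

### 2.1 Visualizations and Queries

The *groups* of a group-by average query are the cells of a grid $[m]\times[n]$, and $M=mn$. A trendline has $n=1$, while a heatmap may have any $n$. Group $x$ has a distribution $D_x$ with unknown mean $\mu_x$. It is sub-Gaussian with known parameter $\sigma$: for $Y\sim D_x$ and all real $s$, we have $\mathbb E e^{s(Y-\mu_x)}\le e^{s^2\sigma^2/2}$. A *sample* is an independent draw from a group chosen by the algorithm, possibly adaptively.

### 2.2 Incremental Visualizations

A *block* $B$ is a product of two intervals, and is called a *segment* when $n=1$. Its weight is $p_B=|B|/M$. We write $f_B$ for the average of a vector $f$ over $B$.

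A *split* of a block $S$ cuts one or both of its intervals in two, producing two or four parts. Each part is a *corner block* of $S$, meaning a sub-block that contains a corner cell of $S$.

**Definition 1.** *An* incrementally improving visualization *is a sequence $L_1,L_2,\dots$ in which $L_k$ consists of a partition $P_k$ of the grid and a displayed value $\eta_S$ for each block $S\in P_k$. The partition $P_1$ has one block, and $P_k$ arises from $P_{k-1}$ by one split $\pi_k$. The sequence ends when all blocks are single groups.*

As in *ISplit*, the displayed values may be updated in every iteration.

### 2.3 Characterizing Performance

The error of $L_k$ is
$$\mathrm{err}(L_k)=\frac1M\sum_{S\in P_k}\sum_{x\in S}(\mu_x-\eta_S)^2 .$$
Iteration $k$ is *$\epsilon$-accurate* if $\mathrm{err}(L_k)$ is within $\epsilon$ of the least error attainable by splitting one block of $P_{k-1}$ and displaying any values. For $k=1$ the comparison is with the best constant.

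### 2.4 Problem Statement

**Problem 1.** *Given $\epsilon>0$ and $\delta\in(0,1)$, generate an incrementally improving visualization whose iterations are all $\epsilon$-accurate with probability at least $1-\delta$. Minimize the number of samples drawn by the end of each iteration.*

All constants hidden by $O$, $\Omega$ and $\Theta$ are absolute.

## 3. VISUALIZATION ALGORITHMS

We begin with known means and then turn to sampling. After proving the lower bound, we assemble the algorithm that meets it.

### 3.1 Case 1: The Ideal Scenario

Let $v(S)=\frac1M\sum_{x\in S}(\mu_x-\mu_S)^2$, and let $\mathrm{Var}(\mu)$ be its value on the whole grid. The improvement potential of a split $\pi$ of $S$ is
$$\Delta(\pi)=v(S)-\sum_{B\in\pi}v(B)=\min_c\sum_{B\in\pi}p_B(\mu_B-c)^2 .\tag{2}$$
Write $\Delta^\star(S)$ for its maximum over the splits of $S$, with $\Delta^\star(S)=0$ for a single group. Telescoping (2) gives
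$$\mathrm{Var}(\mu)=\sum_{j=2}^k\Delta(\pi_j)+\sum_{S\in P_k}v(S).\tag{3}$$

The ideal refinement maximizes $\Delta$ and displays exact means. The excess error of iteration $k$ is therefore the sum of two nonnegative terms, the first of which is zero for $k=1$:
$$\underbrace{\max_{S\in P_{k-1}}\Delta^\star(S)-\Delta(\pi_k)}_{\text{selection loss}}\;+\;\underbrace{\sum_{S\in P_k}p_S(\eta_S-\mu_S)^2}_{\text{value loss}} .$$
The analysis in [1] controls the selection loss.

Let $G_k$ be the largest $\Delta^\star(S)$ over $S\in P_1\cup\dots\cup P_{k-1}$, with $G_1=0$. Let $G(\mu)$ be the largest $\Delta^\star(S)$ over all blocks. Every run satisfies $G_k\le G(\mu)\le\mathrm{Var}(\mu)$. If the means lie in $[0,a]$, then $\mathrm{Var}(\mu)\le a^2/4$.

### 3.2 Case 2: The Online-Sampling Scenario

#### 3.2.1 Selecting the Refinement Given Samples

**Approach.** We use estimates $\tilde\mu^r_B$ of the block means at precision *levels* $r=0,1,2,\dots$. Level $r$ is *good* if
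$$p_B(\tilde\mu_B^r-\mu_B)^2\le\tau_r:=\frac{\epsilon}{1024\cdot4^r}\quad\text{for every block }B.$$
Define $\tilde\Delta_r(\pi)=\min_c\sum_{B\in\pi}p_B(\tilde\mu^r_B-c)^2$.

Level 0 tells us how much precision a block $S$ needs. Let $r(S)$ be the least $r\ge0$ such that $\tilde\Delta_0(\pi)\le4^r\epsilon$ for all splits $\pi$ of $S$. The *score* of a split $\pi$ of $S$ is $\tilde\Delta_{r(S)}(\pi)$.

**Justification.** A small potential can be estimated to within $\epsilon$ from coarse estimates of the means.

**Lemma 1.** *Suppose that levels $0$ and $r=r(S)$ are good. Then the score of each split of $S$ is within $\epsilon/7$ of its improvement potential. If $r\ge1$, then also $\Delta^\star(S)\ge4^r\epsilon/5$.*

*Proof.* By (2), $\sqrt{\Delta(\pi)}$ is the distance from $(\mu_B)_{B\in\pi}$ to the constant vectors, in the Euclidean norm with weights $p_B$. A split has at most four parts. So at any good level $j$,
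$$\Big|\sqrt{\tilde\Delta_j(\pi)}-\sqrt{\Delta(\pi)}\Big|\le2\sqrt{\tau_j}=2^{-j}\sqrt\epsilon/16 .$$
Taking $j=0$ gives $\sqrt{\Delta(\pi)}\le\frac{17}{16}2^r\sqrt\epsilon$. Taking $j=r$ then gives
$$|\tilde\Delta_r(\pi)-\Delta(\pi)|\le\Big(\frac{17}{128}+\frac1{256}\Big)\epsilon\le\frac\epsilon7 .$$
If $r\ge1$, its minimality gives $\sqrt{\Delta^\star(S)}\ge(2^{r-1}-\frac1{16})\sqrt\epsilon\ge\frac{15}{32}2^r\sqrt\epsilon$. □

#### 3.2.2 Determining the Sample Complexity

The blocks we examine depend on earlier samples, so we need a bound that holds for all blocks at once. The following inequality is of a standard type [11, 12, 13]. We prove the form we use.

**Lemma 2.** *Let the $\xi_x$ be independent, centered and sub-Gaussian with parameter $\omega$. Let $\lambda\ge1$ and $C=640^2$. With probability at least $1-e^{-\lambda}$, every block $B$ satisfies*
$$p_B\,\xi_B^2\le C\omega^2\big(\lambda+\ln(1/p_B)\big)/M .$$

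*Proof.* Call a block *dyadic* if both of its intervals have the form $(t2^i,(t+1)2^i]$ with integers $t,i\ge0$. For dyadic $D$, put $y_D=\lambda+3+2\ln(1/p_D)$. The inequality
$$\Big|\sum_{x\in D}\xi_x\Big|\le\omega\sqrt{2|D|y_D}$$
fails with probability at most $2e^{-\lambda-3}p_D^2$. There are at most $1/p$ dyadic blocks of any one shape of weight $p$, and the weights of the distinct shapes sum to at most 4. The total failure probability is thus at most $8e^{-\lambda-3}\le e^{-\lambda}$.

An interval is a disjoint union of dyadic intervals, at most two of each length. Hence $B$ is a disjoint union of dyadic blocks $D$, at most four of each shape. Put $q_D=|D|/|B|$ and $y=\lambda+\ln(1/p_B)$. Then
$$y_D\le4y\big(1+\ln(1/q_D)\big)\le8y\,q_D^{-1/2},\qquad \sum_Dq_D^{1/4}\le4(1-2^{-1/4})^{-2}\le160 .$$
Summing over $D$ gives $|\sum_{x\in B}\xi_x|\le640\,\omega\sqrt{|B|y}$, which is the claim. □

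**Approach.** We first draw one *base sample* from every group. The *base event* is that the noise in these samples satisfies Lemma 2 with $\lambda=\ln(6/\delta)$.

Each level has its own *tape*, an infinite sequence of independent samples for each group. An entry is drawn when it is first read and is stored afterwards. Level $r$ also has a confidence parameter $\lambda_r\ge\ln(6/\delta)$. For a block $B$, put $s=\lceil\ln(1/p_B)\rceil$ and
$$d_r(s)=\frac{C\sigma^2(\lambda_r+2s+1)}{\tau_rM}.$$
If $d_r(s)\le1$, then $\tilde\mu^r_B$ is the average of the base samples in $B$. Otherwise it is the average, over the groups in $B$, of their first $\lceil d_r(s)\rceil$ entries on tape $r$.

**Justification.** Small blocks need more samples per group. However, we only evaluate corner blocks, and only groups close to an existing boundary lie in a small corner block.

**Lemma 3.** *Fix $r$ and $\lambda_r$.*

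*(a) There is an event determined by tape $r$, of probability at least $1-e^{-\lambda_r}$, that together with the base event makes level $r$ good.*

*(b) Computing $\tilde\mu^r_B$ for all corner blocks of any $q\ge1$ blocks reads $O(\sigma^2(\lambda_r+\ln q)/\tau_r)$ entries of tape $r$.*

*Proof.* (a) For each integer $s\ge0$, apply Lemma 2 to the noise in the group averages of the first $\lceil d_r(s)\rceil$ entries. Use $\omega^2=\sigma^2/\lceil d_r(s)\rceil$ and $\lambda=\lambda_r+s+1$. The failure probabilities sum to at most $e^{-\lambda_r}$. For blocks with this value of $s$, the resulting bound is at most $\tau_r$. When $d_r(s)\le1$, the base event gives the bound $C\sigma^2(\lambda_r+s)/M\le\tau_r$ instead.

(b) Let $S=I\times I'$ be one of the $q$ blocks. For $x\in S$, let $t_S(x)$ be the least weight of a corner block of $S$ containing $x$. If $x$ is in the $i$th row and $j$th column, counted from the nearer sides of $S$, then $t_S(x)=ij/M$. Since $\sum_{i\le h}i^{-1/2}\le2\sqrt h$,
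$$\frac1M\sum_{x\in S}t_S(x)^{-1/2}\le\frac{4\sqrt{|I|}\cdot4\sqrt{|I'|}}{\sqrt M}\le16 .$$

Let $t(x)$ be the minimum of $t_S(x)$ over the given blocks that contain $x$, or 1 if there are none. The average of $t^{-1/2}$ over the grid is at most $17q$. By Jensen's inequality, the average of $\ln(1/t)$ is at most $2\ln(17q)$.

The tape is read only when $d_r(s)>1$, and then $\lceil d_r(s)\rceil\le2d_r(s)$. So group $x$ contributes at most $2C\sigma^2(\lambda_r+3+2\ln(1/t(x)))/(\tau_rM)$ entries. Summing over $x$ proves the claim. □

**Displayed Values.** These come from one further tape. In iteration $k$, let $K$ be the least power of two with $K\ge k$, and put
$$d_K=\big\lceil8\sigma^2(3K+\ln(3/\delta))/(\epsilon M)\big\rceil .$$
The value $\eta_S$ is the average of the first $d_K$ entries of the groups in $S$. Through iteration $k$, this costs $O(M+\sigma^2(k+\ln(1/\delta))/\epsilon)$ samples.

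**Lemma 4.** *If the partitions are independent of this tape, then with probability at least $1-\delta/3$ every iteration has value loss at most $\epsilon/2$.*

*Proof.* Condition on all the partitions. If the run ends before iteration $K$, let $P_K$ be the last partition.

The value loss is the squared norm of the projection of the noise in the group averages onto the vectors that are constant on each block of $P_k$. Replacing $P_k$ by its refinement $P_K$ can only increase this norm. So for all $k$ that share the same $K$, the loss is at most
$$\frac{\sigma^2}{Md_K}\sum_{S\in P_K}Z_S^2 ,$$
where the at most $3K$ variables $Z_S$ are independent and sub-Gaussian with parameter 1.

For an independent standard normal $g$, we have $\mathbb Ee^{Z_S^2/4}=\mathbb Ee^{gZ_S/\sqrt2}\le\mathbb Ee^{g^2/4}=\sqrt2$. By Markov's inequality, $\sum Z_S^2$ exceeds $4(3K+\ln(3/\delta))$ with probability at most $e^{-K}\delta/3$. A union bound over $K$ finishes the proof. □

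#### 3.2.3 Deriving a Lower Bound

Our lower bounds use trendlines with $D_x=\mathcal N(\mu_x,\sigma^2)$. Fix $k$ and $V\le\infty$. Call an algorithm *correct* if, on every such input with $\mathrm{Var}(\mu)\le V$, its first $k$ iterations are all $\epsilon$-accurate with probability at least $1-\delta$. Say it has *cost $N$ at $G$* if, whenever also $G(\mu)\le G$, with probability at least $1-\delta$ these iterations are accurate and use at most $N$ samples.

**Theorem 1.** *Let $m\ge204$, $4\le k\le m$, $\delta\le1/20$ and $10^7\epsilon\le G\le V$. Every correct algorithm with cost $N$ at $G$ has*
$$N=\Omega\Big(\frac{\sigma^2\min\{k,V/\epsilon\}}{\epsilon}+\frac{\sigma^2G}{\epsilon^2}\ln\frac{\min\{k,V/G\}}\delta\Big).$$
*This holds even if the means are known to lie in $[0,17\sqrt V]$. If $V=\infty$, then also $N>m/2$.*

We hide $J$ independent signs in the input and show that an accurate run reveals them. The cost of learning noisy signs is well understood (compare [14, 15]), and we include a proof.

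**Lemma 5.** *Let $\theta$ be uniform on $\{\pm1\}^J$. An algorithm makes at most $N$ adaptive queries, where query $j$ returns a draw from $\mathcal N(\theta_jb,\sigma^2)$. It then guesses $\theta$.*

*(a) If the expected fraction of wrong signs is at most $0.4$, then $N=\Omega(J\sigma^2/b^2)$.*

*(b) If all signs are right with probability at least $1-\delta$, where $\delta\le1/20$, then $N=\Omega(J\sigma^2\ln(J/\delta)/b^2)$.*

*Proof.* Given the transcript, the signs are independent. The log-odds $\Lambda_j$ of $\theta_j$ equals $2b/\sigma^2$ times the sum of the answers to query $j$. Any guess of $\theta_j$ is therefore wrong with conditional probability at least $\psi(|\Lambda_j|)$, where $\psi(y)=1/(1+e^y)$. The function $\psi$ is convex and decreasing on $[0,\infty)$.

Suppose query $j$ is made $N_j$ times. The noise in the sum of its answers is a martingale with second moment $\sigma^2\mathbb EN_j$. With $x=2b^2N/(\sigma^2J)$, Cauchy–Schwarz gives
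$$\mathbb E\,\frac1J\sum_j|\Lambda_j|\le y:=x+\sqrt{2x}.$$

In case (a), Jensen's inequality gives $\psi(y)\le0.4$, so $x=\Omega(1)$.

In case (b), the average of the $|\Lambda_j|$ is at most $2y$ with probability at least $1/2$. On that event, some sign is wrong with conditional probability at least $1-e^{-J\psi(2y)}$. Hence $J\psi(2y)\le-\ln(1-2\delta)\le2.2\delta$. It follows that $2y\ge\ln(J/(3\delta))$, so $x=\Omega(\ln(J/\delta))$. □

**The Hard Instances.** Let $1\le J\le m/204$ and $\ell=2\lfloor m/(204J)\rfloor$, so that $m/(204J)\le\ell\le m/(102J)$. *Bar $i$* is the interval $((i-1)\ell,i\ell]$, for $1\le i\le2J$. *Pair $j$* consists of bars $2j-1$ and $2j$. The remaining groups form the *tail*, which has length at least $100\ell$.

A vector $f$ is a *zigzag* if:

- $(-1)^{i-1}f_x\in[0.99,1.01]$ on bar $i$;
- $f$ sums to zero on each pair;
- $f$ vanishes on the tail.

Its prefix sums $W(t)=\sum_{x\le t}f_x$ lie in $[0,1.01\ell]$. So every interval $T$ satisfies
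$$|T|\,f_T^2\le1.0201\min\{|T|,\ \ell^2/|T|\}.\tag{4}$$

Given $g>0$, we take $\mu=Hf$ with $H^2=gm/(3\ell)\le68Jg$. We measure errors and potentials in *raw units*, by multiplying them by $m/H^2$. The tolerance $\epsilon$ then becomes
$$\zeta=3\ell\epsilon/g .$$
The raw variance of a segment $S$ is $\sum_{x\in S}(f_x-f_S)^2$. Splitting $S$ into $T$ and $U$ has raw potential $|T|f_T^2+|U|f_U^2-|S|f_S^2$, which is at most $2.05\ell$ by (4). Hence $G(\mu)\le g$. Also $\mathrm{Var}(\mu)\le Jg$, and adding the constant $1.01H$ places all means in $[0,17\sqrt{Jg}]$.

Every accurate run on a zigzag detaches the bars from left to right.

**Lemma 6.** *Let $g\ge10^7\epsilon$. Suppose that iterations $2,\dots,2J+1$ have selection loss at most $\epsilon$. Then for each $j\le2J$, the $j$th cut falls after a group $u_j$ with $|u_j-j\ell|\le2\zeta$.*

*Proof.* Note that $\zeta\le3\cdot10^{-7}\ell$. We use induction on $j$, with $u_0=0$. Put $u=u_{j-1}$ and $t^*=j\ell$. Cutting the last segment $(u,m]$ after $t$ has raw potential
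$$Z(t)=F(t)+\frac{W(t)^2}{m-t}-\frac{W(u)^2}{m-u},\qquad F(t)=\frac{(W(t)-W(u))^2}{t-u}.$$
The tail is long and $W$ vanishes on it, so $|Z(t)-F(t)|\le0.011\ell$. Moreover,
$$F(t^*)\ge\frac{(0.99\ell-2.02\zeta)^2}{\ell+2\zeta}\ge0.97\ell .$$

Each earlier segment has at most $4\zeta$ groups outside its bar. Its raw variance is thus at most $10^{-4}\ell+17\zeta$. So the chosen cut $t$ lies in the last segment, with $Z(t)\ge Z(t^*)-\zeta$ and hence $F(t)\ge0.94\ell$. By (4), $t-u\in[0.92\ell,1.09\ell]$, which gives $|t-t^*|\le0.1\ell$.

To sharpen this, negate $f$ if necessary so that bar $j$ is positive. Let $\alpha$ and $\beta$ be the averages of $f$ on $(u,t]$ and $(t,m]$. The interval $(u,t]$ has at least $0.89\ell$ groups in bar $j$ and at most $0.11\ell$ outside it, so $\alpha>0$. From $\alpha^2=F(t)/(t-u)$ we get $\alpha\in[0.92,1.01]$. Also $|\beta|\le0.011$.

Keep the values $\alpha,\beta$ and move the cut from $t$ to $t^*$.

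- If $t<t^*$, each group that changes sides has $f_x\in[0.99,1.01]$. Its squared error falls by $(f_x-\beta)^2-(f_x-\alpha)^2\ge1/2$.
- If $t>t^*$, each such group has $f_x\le0$. Its squared error falls by $(\alpha-\beta)(\alpha+\beta-2f_x)\ge\alpha^2-\beta^2\ge1/2$.

Re-optimizing the two values only helps. Thus $Z(t^*)\ge Z(t)+|t-t^*|/2$, and so $|t-t^*|\le2\zeta$. □

*Proof of Theorem 1.* For a given $g\le V$, choose
$$J=\min\{\lfloor(k-1)/3\rfloor,\ \lfloor m/204\rfloor,\ \lfloor V/g\rfloor\}.$$
Then $J\ge1$ and $J=\Omega(\min\{k,V/g\})$.

We use two families of zigzags indexed by $\theta\in\{\pm1\}^J$. In both, each entry of $f$ in pair $j$ is a known constant plus $\theta_j\rho$ times a known sign. A sample from pair $j$ is therefore a query in the sense of Lemma 5, with $b=H\rho$. Samples from the tail carry no information. We stop the algorithm if it asks for more than $N$ samples. Write $S_i=(u_{i-1},u_i]$.

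*The cost of choosing splits.* Take $g=G$ and $\rho=2000\zeta/\ell\le6\cdot10^{-4}$. Put
$$\gamma_{2j-1}=\tfrac1{200}+\theta_j\rho,\qquad\gamma_{2j}=\tfrac1{200}-\theta_j\rho .\tag{5}$$
Let $|f|$ equal $1+\gamma_i$ on the first half of bar $i$ and $1-\gamma_i$ on the second half. Each pair has one *high* bar, with $\gamma_i=\frac1{200}+\rho$, and one *low* bar. Their values of $\ell\gamma_i^2$ differ by $\ell\rho/50=40\zeta$.

Consider an accurate run after iteration $2J+1$. By Lemma 6, $S_i$ has at most $4\zeta$ groups outside bar $i$. It also contains the central $\ell-2\lfloor2\zeta\rfloor$ groups of that bar. Its raw variance therefore lies in $[\ell\gamma_i^2-\zeta,\ \ell\gamma_i^2+17\zeta]$. Cutting at the midpoint of the bar leaves raw variance at most $17\zeta$. Consequently:

- The best raw potential of $S_i$ lies in $[\ell\gamma_i^2-18\zeta,\ \ell\gamma_i^2+17\zeta]$.
- After an accurate iteration splits $S_i$, its parts have total raw variance at most $18\zeta$.
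- The last segment $(u_{2J},m]$ has raw variance at most $3\zeta$.

An unsplit high segment thus has a best potential more than $\zeta$ above that of every low segment, every such part, and the last segment. So the next $J$ iterations split exactly the $J$ high segments. This reveals $\theta$ by iteration $3J+1\le k$.

Here $b^2\le68JG(6000\epsilon/G)^2$. Lemma 5(b) gives $N=\Omega(\sigma^2G\epsilon^{-2}\ln(J/\delta))$, which is the second term of the theorem.

*The cost of displaying values.* Take $g=10^7\epsilon$ and $\rho^2=6\zeta/(J\ell)$, so that $\rho<0.01$. Let $|f|=1+\theta_j\rho$ throughout pair $j$.

At iteration $2J+1$, consider $S=S_{2j-1}$. Let $c_j$ be the average that $f$ would have on $S$ if $\rho$ were zero. This number can be computed from the cuts. We guess $\theta_j$ to be the sign of $\eta_S/H-c_j$.

In an accurate run, Lemma 6 gives $\theta_j(f_S-c_j)\ge0.9\rho$ and $|S|\ge0.99\ell$. Each wrong guess therefore adds at least $0.8\ell\rho^2=4.8\zeta/J$ to the raw value loss. Since that loss is at most $\zeta$, at most $J/4$ guesses are wrong. The expected fraction of wrong guesses is then at most $1/4+\delta\le0.4$. Here $b^2=6\epsilon m/(J\ell)\le1224\epsilon$, so Lemma 5(a) gives $N=\Omega(J\sigma^2/\epsilon)$.

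*The cost of visiting groups.* Let $V=\infty$, suppose $N\le m/2$, and run the algorithm on $\mu=0$. By averaging, there is a group $x$ such that, with probability at least $(1-\delta)/2$, the first iteration displays a value in $[-\sqrt\epsilon,\sqrt\epsilon]$ without sampling $x$. This event has the same probability when $\mu_x$ is changed to $3m\sqrt\epsilon$. On that input it forces value loss at least $4\epsilon$. Since $(1-\delta)/2>\delta$, the algorithm is not correct. □

### 3.3 The *ESplit* Algorithm

It remains to divide the failure probability among the levels. Put $w_r=4^r\epsilon/(5V)$ if $4^r\epsilon\le5V$, and $w_r=0$ otherwise. In particular, $w_r=0$ when $V=\infty$. If level $r$ is the $i$th distinct level to be used, then at its first use we set
$$e^{-\lambda_r}=\frac\delta6\max\{i^{-2},w_r\}.\tag{6}$$

> **Algorithm 1: *ESplit*.** Input: $\sigma,\epsilon,\delta$, and a bound $V\le\infty$.
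>
> 1. Draw the base samples. Let $P_1$ be the whole grid, and display $L_1$ using the value tape.
> 2. For $k=2,3,\dots$, while some block can be split:
>    - For each new block $S\in P_{k-1}$ with more than one group, compute $r(S)$ and the scores of its splits.
>    - Apply a split of highest score among the blocks of $P_{k-1}$, obtaining $P_k$.
>    - Display $L_k$ using the value tape.

**Theorem 2 (Main).** *Run ESplit on a trendline or heatmap with $\mathrm{Var}(\mu)\le V$. With probability at least $1-\delta$, the following hold for all $k$ simultaneously. Iteration $k$ is $\epsilon$-accurate. Choosing the splits through iteration $k$ takes*
$$O\Big(M+\frac{\sigma^2}{\epsilon}\ln\frac{2k}\delta+\frac{\sigma^2G_k}{\epsilon^2}\ln\frac{2\min\{k,V/G_k\}}\delta\Big)$$
*samples, where the last term is zero if $G_k=0$. Including the displayed values, the number of samples is bounded by (1).*

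*Proof.* *Accuracy.* When a level is first used, its tape is independent of the past, and $\lambda_r$ is determined by the past. So its event in Lemma 3(a) fails with conditional probability at most $e^{-\lambda_r}$. On every run, the quantities (6) sum to at most $\frac\delta6(\frac{\pi^2}6+\frac43)\le\frac\delta2$. Hence the probability that this event fails for some level in use is at most $\delta/2$.

The base event fails with probability at most $\delta/6$. The splits never depend on the value tape, so Lemma 4 applies and fails with probability at most $\delta/3$. Assume from now on that none of these failures occurs.

By Lemma 1, each selection loss is at most $2\epsilon/7$. Each value loss is at most $\epsilon/2$. So every iteration is $\epsilon$-accurate.

*Number of blocks at each level.* Fix $k$. At most $4k$ blocks have been scored, and each has $\Delta^\star(S)\le G_k$. For $r\ge1$, let $q_r$ be the number of them with $r(S)=r$. By Lemma 1, $q_r>0$ implies $4^r\epsilon\le5G_k\le5V$.

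If such a block has been split, its split had potential at least $4^r\epsilon/5-2\epsilon/7\ge4^r\epsilon/8$. Otherwise it belongs to $P_k$ and has $v(S)\ge4^r\epsilon/5$. Distinct blocks account for distinct terms of (3). Therefore
$$q_r\le\min\{4k,\ 8V/(4^r\epsilon)\}.$$

*Number of samples.* The base samples cost $M$. Level 0 is used first, so by Lemma 3(b) it costs $O(\sigma^2\epsilon^{-1}\ln(2k/\delta))$.

For $r\ge1$, put $K_r=\min\{k,5V/(4^r\epsilon)\}$. If $q_r>0$, then $K_r\ge1$ and the index in (6) satisfies $i\le5k$. Thus $\lambda_r+\ln q_r=O(\ln(2K_r/\delta))$. By Lemma 3(b), level $r$ costs $O(\sigma^24^r\epsilon^{-1}\ln(2K_r/\delta))$.

Suppose some level $r\ge1$ has been used, and let $R$ be the largest integer with $4^R\epsilon\le5G_k$. Then $K_r\le4^{R-r}K_R$ for $r\le R$, and $1\le K_R\le\min\{k,4V/G_k\}$. Hence
$$\sum_{r=1}^R4^r\ln\frac{2K_r}\delta\le4^R\sum_{j\ge0}4^{-j}\Big(\ln\frac{2K_R}\delta+j\ln4\Big)=O\Big(\frac{G_k}\epsilon\ln\frac{2\min\{k,V/G_k\}}\delta\Big).$$
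This proves the bound for choosing splits. Adding the cost of the value tape gives (1). □

**Corollary 1.** *(a) Let $V=\infty$, with the other parameters as in Theorem 1. The least cost at $G$ of a correct algorithm is*
$$\Theta\big(m+\sigma^2k/\epsilon+\sigma^2G\epsilon^{-2}\ln(k/\delta)\big).$$

*(b) If the means are known to lie in $[0,a]$ and $\epsilon\le a^2$, then the first $k$ iterations together need only*
$$O\big(M+\sigma^2k/\epsilon+a^2\sigma^2\epsilon^{-2}\ln(2/\delta)\big)$$
*samples. For trendlines, the last term is necessary when $m,k,\delta$ are as in Theorem 1 and $\epsilon\le10^{-10}a^2$.*

*Proof.* Part (a) combines Theorems 1 and 2, using $G_k\le G(\mu)$. For the upper bound in (b), take $V=a^2/4$ and use $G_k\ln(V/G_k)\le V$. For the lower bound, take $G=V=a^2/289$ in Theorem 1. □

### 3.4 Comparing the Sampling Approaches

*ISplit* draws equally many samples from all groups. No algorithm with a fixed uniform allocation attains (1), even for the first split. The reason is the iterated logarithm familiar from estimating a signal with one jump [16].

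**Theorem 3.** *Let $G\ge8\epsilon$ and let $m$ be sufficiently large. Suppose an algorithm draws $N/m$ samples from each group. Suppose also that, on every Gaussian trendline with $\Delta^\star([m])\le G$, its first split has selection loss at most $\epsilon$ with probability at least $2/3$. Then $N=\Omega(\sigma^2G\epsilon^{-2}\ln\ln m)$.*

On these inputs, Theorem 2 needs only $O(m+\sigma^2G/\epsilon^2)$ samples.

*Proof.* Use the inner product $\langle f,f'\rangle=\frac1m\sum_xf_xf'_x$, and put $o_t=t/(m-t)$. Let $h_t$ be the unit vector equal to $o_t^{-1/2}$ on $[1,t]$ and to $-o_t^{1/2}$ elsewhere. The cut after $t$ has potential $\langle\mu,h_t\rangle^2$, and $\langle h_s,h_t\rangle=\sqrt{o_s/o_t}$ for $s\le t$. The $h_t$ are linearly independent, so some $f$ has $\langle f,h_t\rangle=1$ for all $t$.

For each $s\in\{4,4^2,\dots\}$ with $s\le m/2$, define
$$\mu^{(s)}=\frac{\sqrt G}2f+\frac{4\epsilon}{\sqrt G}h_s .$$
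Its best cut is at $s$ and has potential at most $G$. The cut at $t$ loses at least $4\epsilon(1-\langle h_s,h_t\rangle)$. An acceptable cut must therefore have $o_t$ within a factor $16/9$ of $o_s$.

The values $o_s$ differ by factors of at least $4>(16/9)^2$, so an acceptable cut identifies $s$ among $\Omega(\ln m)$ candidates. The Kullback–Leibler divergence between the samples under any two candidates is at most $16N\epsilon^2/(G\sigma^2)$. Fano's inequality gives the claim. □

### 3.5 Extension: Releasing the Refinement Restriction

The $\Omega(\sqrt k/\epsilon^2)$ bound of [1] does not carry over to Problem 1. Indeed, for $a=\sigma=1$, constant $\delta$ and $m=O(k)$, Corollary 1(b) gives $O(k/\epsilon+1/\epsilon^2)$. This is $o(\sqrt k/\epsilon^2)$ when $1\ll k\ll\epsilon^{-2}$. For the unrestricted benchmark, on the other hand, our instances give a stronger bound.

**Theorem 4.** *Let $k=3J+1$ with $J\ge1$, let $m\ge204J$, and let $\epsilon\le10^{-9}a^2$. Suppose that on every Gaussian trendline with means in $[0,a]$, an algorithm uses at most $N$ samples and, with probability at least $2/3$, outputs a $k$-segment approximation whose error is within $\epsilon$ of the best one. Then $N=\Omega(ka^2\sigma^2/\epsilon^2)$.*

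*Proof.* Use the family (5) with $g=a^2/(289J)$ and $\rho=1000\zeta/(J\ell)=3000\epsilon/(Jg)\le1/200$. The vector $f$ is constant on each half-bar and on the tail. Call these intervals *pieces*.

*Rounding the cuts.* Draw one uniform $U\in[0,1]$. Move each output cut to the right end of its piece if its relative position in that piece exceeds $U$, and to the left end otherwise. This preserves the order of the cuts. It also preserves the expectation of each cut position $c$ and of $W(c)$.

With exact means, the cuts $0=c_0\le\dots\le c_k=m$ have raw error
$$\sum_xf_x^2-\sum_i\frac{(W(c_i)-W(c_{i-1}))^2}{c_i-c_{i-1}},$$
where $0/0=0$. Since $(x,y)\mapsto x^2/y$ is convex, rounding does not increase this error in expectation. We guess $\theta_j=1$ exactly when the midpoint of bar $2j-1$ is a rounded cut.

*Counting wrong guesses.* Charge $\kappa=\ell(200^{-2}+\rho^2)$ for each distinct interior cut. Let $\Phi$ be the raw error plus the charges. Let $\Phi^*$ be its value for the $3J$ cuts at the right ends of all bars and the midpoints of the high bars. For a successful output, the rounded cuts satisfy $\mathbb E_U\Phi\le\Phi^*+\zeta$.

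Inserting all missing bar ends does not increase $\Phi$. To see this, take a segment with $q\ge1$ bar ends in its interior. It contains $q$ disjoint windows of length $\ell$ centered at these ends, each of raw variance at least $0.24\ell$. After the insertion, its parts and the new cuts cost at most $(q+1)10^{-4}\ell+q\kappa<0.24q\ell$.

Once all bar ends are cut, bar $i$ contributes $\kappa$ if its midpoint is cut and $\ell\gamma_i^2=\kappa\pm\ell\rho/100$ otherwise. Each uncut high bar and each cut low bar thus adds $\ell\rho/100$ to $\Phi^*$. So a successful output gives at most $100\zeta/(\ell\rho)=J/10$ wrong guesses in expectation.

Overall, the expected fraction of wrong guesses is at most $\frac13+\frac23\cdot\frac1{10}=0.4$. Since $b^2=H^2\rho^2=O(\epsilon^2/a^2)$, Lemma 5(a) completes the proof. □

## 4. RELATED WORK

**Approximate and Incremental Visualization.** Online aggregation [2] shows running estimates of all groups, and IFOCUS [3] samples until the bars of a chart are correctly ordered. Neither chooses a hierarchy of partitions. Our corner blocks are the boundary segments and boundary blocks of [1].

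**Choosing Splits in Decision Trees.** The improvement potential is the impurity decrease of a regression tree. Hoeffding trees [4] and MABSplit [5] sample adaptively to choose the split at each node. Pham, Ta and Vu [6] and Ta and Vu [7] study one additively approximate split in a data stream. The latter obtain nearly tight space bounds of order $a^2/\epsilon$. Our bounds count samples over a whole run and require no gap between candidate splits.

**Adaptive Change-Point Search.** Concentrating samples near a jump is an established way to locate it [8, 9, 10]. Those works seek the jumps of an underlying signal. Here the means are arbitrary, and the extra samples near existing cuts serve to evaluate unbalanced future splits.

**Statistical Tools.** Size-dependent thresholds as in Lemma 2 go back to Dümbgen and Spokoiny [11], with versions for rectangles in [12, 13]. Lemma 5(a) is a form of Assouad's method, and the logarithm in Lemma 5(b) is familiar from noisy computation and ranking [14, 15]. Lee, Bartlett and Williamson [17] linked $\epsilon^{-2}$ lower bounds for squared loss to ties between best approximations in a non-convex class. Theorems 1 and 4 exploit many such ties at once.

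## 5. CONCLUSIONS

We determined the sample complexity of incrementally improving trendlines up to a constant factor, and obtained the same upper bound for heatmaps. The $\epsilon^{-2}$ cost of a whole run is set by its most prominent feature. Each further iteration adds $O(\sigma^2/\epsilon)$ samples on average, apart from a logarithm in the leading term.

Some regimes remain open. Theorem 1 requires $G$ to exceed a constant multiple of $\epsilon$. When a finite variance bound $V$ is known, we do not show that the additive term $m$ is necessary, or that $\sigma^2k/\epsilon$ is necessary beyond $k=V/\epsilon$. We have also not optimized the constants or evaluated *ESplit* experimentally.
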